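\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indc}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}

\title{Approximation by Combinations of ReLU and Higher Order ReLU Ridge Functions with Sharp Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the $L^\infty$ error with which a mixture of ridge functions $\pm(a\cdot x-t)_+^k$, $\|a\|_1=1$, can be approximated on $[-1,1]^d$ by $m$ of them. In fixed dimension the error is known to be $O(m^{-1/2-(2k+1)/(2d)})$. We show that the best constant in this rate tends to zero as $d$ grows, and we find its order. For large $d$ and all $m\ge d^{d/2}$, the worst case error is
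\[
d^{1/4-k}\sqrt{\log d}\;m^{-1/2-(2k+1)/(2d)}
\]
up to factors depending only on $k$. The upper bound is a case of an estimate valid for every $m$, and it is attained with equal outer weights. Its proof combines partial coloring with an anti-concentration inequality for inner products. The lower bound holds for all $m\ge2^d$. We also give versions of the upper bound under spectral conditions and with sparse inner parameters.
\end{abstract}

\section{Introduction}

A single-hidden layer network on $D=[-1,1]^d$ whose activation function is the $k$-th power of the ReLU has the form
\begin{equation}\label{eq:net}
f_m(x)=\sum_{i=1}^m b_i(a_i\cdot x-t_i)_+^k .
\end{equation}
We normalize the inner parameters by $\|a_i\|_1=1$ and $0\le t_i\le1$. The natural targets are mixtures $f$ of such ridge functions with signed weights of total mass $v$. Up to a polynomial of degree $k$, they include all functions whose Fourier transform has $k+1$ finite moments. These models are used when $d$ is large, so the way an error bound depends on $d$ matters along with its exponent in $m$.

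Klusowski and Barron \cite[Theorem 1]{KB}, refining the sampling arguments of \cite{Barron,Makovoz}, proved that $\|f-f_m\|_\infty/v$ can be made at most a universal constant times
\begin{equation}\label{eq:KB}
\sqrt{d+\log m}\;m^{-1/2-1/d}\quad(k=1),\qquad\qquad \sqrt d\;m^{-1/2-1/d}\quad(k=2).
\end{equation}
For equal weights $|b_i|$, they obtained $1/(d+2)$ in place of $1/d$.

The exponent has since been settled. Bach \cite{Bach} observed that Matou\v sek's theorem on zonoids \cite{Matousek} improves it for $k=1$. Siegel and Xu \cite{SX} proved the rate
\begin{equation}\label{eq:rate}
C(d,k)\,m^{-1/2-(2k+1)/(2d)}
\end{equation}
in $L^2$ and showed that its exponent is optimal. Siegel \cite{Siegel} proved \eqref{eq:rate} in $L^\infty$, and Li \cite{Li} obtained the analogue on the sphere for real powers. These theorems treat $d$ as fixed and leave $C(d,k)$ unspecified. So do the lower bounds in \cite{BLM,SX,Siegel}. Mhaskar and Mao \cite{MM} give constants of polynomial growth in $d$, with a factor $\sqrt{\log m}$ and under regularity conditions on the mixing measure. Reis and Rothvoss \cite{RR} sparsify zonotopes with relative error $O(\sqrt{d/m})$, a bound with no gain in the exponent. This leaves several questions.
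\begin{itemize}
\item What is the order in $d$ of the best constant in \eqref{eq:rate}? Is any part of the factor $\sqrt d$ in \eqref{eq:KB} needed?
\item How many terms does it take before that factor can be reduced?
\item Do equal outer weights cost anything?
\end{itemize}

In Section~\ref{sec:uniform} we show that the best constant for large $m$ has order $d^{1/4-k}\sqrt{\log d}$. Thus, for large $d$ and $m\ge d^{d/2}$, the correct replacements for \eqref{eq:KB} are
\[
\frac{\sqrt{\log d}}{d^{3/4}}\;m^{-1/2-3/(2d)}\quad(k=1),\qquad\qquad
\frac{\sqrt{\log d}}{d^{7/4}}\;m^{-1/2-5/(2d)}\quad(k=2),
\]
and neither the power of $d$ nor the logarithm can be improved. Our upper bound applies to every $m$. It replaces $\sqrt d$ by $o(\sqrt d)$ as soon as $m$ is superpolynomial in $d$, and it uses equal weights. Section~\ref{sec:sparse} adds a bound on $\|a_i\|_0$.

Like the proofs in \cite{Matousek,Siegel,Li}, ours removes terms by partial coloring. The closest in method is that of Li, who cancels a polynomial part exactly and controls the remainder by discrepancy. Those proofs rest on the crossing and packing properties of half-spaces. We use instead an anti-concentration inequality for inner products, which supplies a factor $d^{-1/4}$. It is a counterpart, for finely spread measures, of a theorem of Rao and Yehudayoff \cite{RY} on the discrete cube, and we derive it from Beckner's inequality \cite{Beckner}. For the lower bound we test the error against exponentials of a Gaussian field, in the spirit of the Riesz products of Hal\'asz \cite{Halasz}, and cancel the unwanted terms by the entropy method of Beck and Spencer \cite{Beck,Spencer}.

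Throughout, $k\ge1$ is an integer, and $C,c$ denote positive constants that depend only on $k$ and may change from line to line. For a vector $a$, we write $|a|$ for its Euclidean norm and $a(l)$ for its $l$-th component. For a function, $\|\cdot\|_\infty$ is the supremum norm on $D$.

\section{$L^\infty$ approximation with $\ell^1$ control}\label{sec:uniform}

\subsection{Positive results}

Put $\Theta=\{(a,t):\|a\|_1=1,\ 0\le t\le1\}$, and for $\theta=(a,t)$ let $\sigma_\theta(x)=(a\cdot x-t)_+^k$. Let $q_m$ be the largest $q\in\{1,\dots,d\}$ with $\binom{d+q}{q}\le m$, and let $q_m=1$ if there is none. The usual estimates for binomial coefficients give
\[
q_m\ge\min\Big\{d,\Big\lfloor\frac{\log m}{\log(d+1)}\Big\rfloor\Big\},\qquad
q_m\ge \frac d{20}\ \text{ if }m\ge2^d,\qquad q_m=d\ \text{ if }m\ge4^d .
\]
Our bounds are expressed through
\[
U(m)=\frac{\sqrt{d\log(2q_m)}}{q_m^k\sqrt m}\Big(d^{-1/4}m^{-(2k+1)/(2d)}+m^{-2k/d}\Big).
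\]

\begin{theorem}\label{thm:main}
Let $d\ge\max\{13,5k\}$, and let
\begin{equation}\label{eq:rep}
f(x)=v\int_\Theta\eta(\theta)\sigma_\theta(x)\,dP(\theta),\qquad x\in D,
\end{equation}
with $v\ge0$, a probability measure $P$, and a measurable $\eta:\Theta\to\{-1,1\}$. For every $m\ge1$ there are $\theta_1,\dots,\theta_m$ in the support of $P$ and $b_1,\dots,b_m\in\{-1,1\}$ such that $f_m=\frac vm\sum_{i=1}^m b_i\sigma_{\theta_i}$ satisfies
\[
\|f-f_m\|_\infty\le Cv\,U(m).
\]
In particular, for every $m$,
\begin{equation}\label{eq:allm}
\|f-f_m\|_\infty\le Cv\,\frac{\sqrt{d\log(2q_m)}}{q_m^k}\;m^{-1/2-(2k+1)/(2d)},
\end{equation}
and for $m\ge\max\{2^d,d^{d/(4k-2)}\}$,
\begin{equation}\label{eq:sharp}
\|f-f_m\|_\infty\le Cv\,d^{1/4-k}\sqrt{\log d}\;m^{-1/2-(2k+1)/(2d)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:spectral}
Let $d\ge\max\{13,5k\}$. Let $f(x)=\int e^{\ii\omega\cdot x}\mathcal F(f)(\omega)\,d\omega$ be real, with $\mathcal F(f)$ integrable and
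\[
v_{f,k+1}=\int\|\omega\|_1^{k+1}|\mathcal F(f)(\omega)|\,d\omega<\infty .
\]
Then the conclusions of Theorem~\ref{thm:main} hold for $f$ minus its Taylor polynomial of degree $k$ at the origin, with some $v\le2v_{f,k+1}/k!$.
\end{theorem}

\begin{remark}
The coefficient of $v\,m^{-1/2-(2k+1)/(2d)}$ in \eqref{eq:allm} never exceeds $C\sqrt d$, and for $m\ge2^d$ it is at most $Cd^{1/2-k}\sqrt{\log d}$. In the finitely many dimensions that we exclude, the dependence on $d$ is not at issue, and \cite{Siegel} gives the order \eqref{eq:rate} with unequal weights.
\end{remark}

The powers of $d$ arise as follows. With $m$ terms one can afford about $m$ linear constraints. This is enough to match piecewise polynomials of degree proportional to $d$ on cubes of side $h\asymp m^{-1/d}$, because such a degree costs only $C^d$ constraints per cube. What remains of a ridge function has height $(h/d)^k$ and is concentrated where $|a\cdot x-t|\lesssim h/d$. We will show that, apart from exceptional $x$ and $\theta$ that can be handled by further constraints, only a fraction $h/\sqrt d$ of the ridge functions come this close to a given $x$. A union bound within each cube then contributes $\sqrt{d\log d}$.

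The proof takes four lemmas. The first is a standard construction with a Jackson kernel.

\begin{lemma}\label{lem:poly}
For each integer $q\ge1$ there is a polynomial $\pi_q$ of degree at most $(3k+3)q$ such that $|z_+^k-\pi_q(z)|\le Cq^{-k}(1+q|z|)^{-1}$ for $|z|\le1$.
\end{lemma}

\begin{proof}
Let $\ell\in\{q,q+1\}$ be odd, let $T_\ell$ be the Chebyshev polynomial, and let $J(z)=(T_\ell(z)/z)^{2k+2}$, an even polynomial. Since $|T_\ell(z)|=|\sin(\ell\arcsin z)|$, we have $J(z)\le\min\{\ell,1/|z|\}^{2k+2}$ on $[-1,1]$ and $J(z)\ge c\ell^{2k+2}$ for $|z|\le1/\ell$. Hence $S(z)=\int_{-1}^zJ\big/\int_{-1}^1J$ differs from $\indc\{z>0\}$ by at most $C(1+\ell|z|)^{-2k-1}$. Take $\pi_q(z)=z^kS(z)$.
\end{proof}

For the second lemma we need Beckner's inequality \cite{Beckner}. If $r\ge2$, $r'=r/(r-1)$, and $\widetilde F(y)=\int_{\R^p}e^{2\pi\ii x\cdot y}F(x)\,dx$, then
\begin{equation}\label{eq:beckner}
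\|\widetilde F\|_{L^r}\le\big((r')^{1/r'}r^{-1/r}\big)^{p/2}\|F\|_{L^{r'}}\le(e/r)^{p/(2r)}\|F\|_{L^{r'}} .
\end{equation}

\begin{lemma}\label{lem:anti}
There is a universal $c_0>0$ with the following property. Let $p\ge12$, $L\ge1$ and $0<h\le c_0/L^2$. Let $\mu$ and $\nu$ be finitely supported positive measures of mass at most one. Let $(X,\alpha)$ and $(Y,\beta)$ be maps from their respective supports to $[-1,1]^p\times\R$. Suppose that
\[
\mu(X\in Q)\le(Lh)^p\quad\text{and}\quad\nu(Y\in Q)\le(Lh)^p
\]
for all cubes $Q=h(z+[0,1)^p)$, $z\in\mathbb Z^p$. Then $S=X\cdot Y+\alpha+\beta$ satisfies
\[
(\mu\otimes\nu)(|S-y|\le h)\le CL^2h/\sqrt p\qquad\text{for all }y\in\R .
\]
\end{lemma}

\begin{proof}
Let $\phi(\xi)=\iint e^{\ii\xi S}d\mu\,d\nu$. By Esseen's inequality \cite{Esseen}, the left side is at most $Ch\int_0^{1/h}|\phi(\xi)|\,d\xi$. Fix $0<\xi\le1/h$. We may assume $h\le1/2$. By continuity there is $\zeta\in[\xi,2\xi]$ with $\zeta/\Gamma=\xi$, where $\Gamma=1+\zeta^2h^4$. For independent standard Gaussian vectors $G,G'$ and $x,y\in\R^p$, a Gaussian integration gives
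\[
e^{\ii\xi x\cdot y}=\Gamma^{p/2}\,e^{\zeta^2h^2|x|^2/(2\Gamma)}\,e^{\zeta^2h^2|y|^2/(2\Gamma)}\;\E\,e^{\ii\zeta(x+hG)\cdot(y+hG')}.
\]
For $x,y\in[-1,1]^p$ the product of the first three factors is at most $e^{5p\xi^2h^2}$. Each factor, like $e^{\ii\xi\alpha}$ and $e^{\ii\xi\beta}$, involves at most one of the two variables. Therefore
\[
\phi(\xi)=e^{5p\xi^2h^2}\iint e^{\ii\zeta x\cdot y}F_1(x)F_2(y)\,dx\,dy,
\]
where $|F_1|$ and $|F_2|$ are bounded by the densities of $X+hG$ and $Y+hG'$ under $\mu$ and $\nu$. The suprema of the $N(0,h^2)$ density over the intervals of any grid of mesh $h$ add up to at most $3/h$. So $\|F_l\|_{L^1}\le1$ and $\|F_l\|_{L^\infty}\le(3L)^p$, which gives $\|F_l\|_{L^{r'}}\le(3L)^{p/r}$. Put $\Lambda=18\pi\sqrt e\,L^2$ and $z=\xi/\Lambda$. By H\"older's inequality and \eqref{eq:beckner}, for every $r\ge2$,
\[
|\phi(\xi)|\le e^{5p\xi^2h^2}(2\pi/\zeta)^{p/r}(e/r)^{p/(2r)}(3L)^{2p/r}\le e^{5p\xi^2h^2}(z\sqrt r)^{-p/r}.
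\]
We can make $\Lambda h$ as small as we like by the choice of $c_0$. If $z\le e/\sqrt2$, take $r=e^2/z^2$ to get $|\phi(\xi)|\le e^{-pz^2/10}$. If $z>e/\sqrt2$, take $r=2$. In this case $5\xi^2h^2\le\frac14\log(\sqrt2z)$, because either $\xi h\le1/5$, or $z\ge1/(5\Lambda h)\ge e^{20}$ and $\xi h\le1$. Thus $|\phi(\xi)|\le(\sqrt2z)^{-p/4}$. Integrating these two bounds gives $\int_0^{1/h}|\phi|\le C\Lambda/\sqrt p$.
\end{proof}

The third lemma splits any $n$ ridge functions into a part of low rank and small piecewise polynomial remainders.

\begin{lemma}\label{lem:split}
Let $d\ge13$, $n\ge64$ and $\theta_1,\dots,\theta_n\in\Theta$. Write $q=q_n$ and $\bar q=(3k+3)q$. There are a subspace $V\subset\R^n$ with $\dim V\le n/64$ and maps $R_j:D\to\R^n$, $j\ge0$, such that:
\begin{enumerate}
\item[(i)] $(\sigma_{\theta_i}(x))_{i\le n}-\sum_jR_j(x)\in V$ for every $x\in D$;
\item[(ii)] $D$ has a partition into at most $n2^{(j+1)d}$ cubes, on each of which $R_j$ is a polynomial of degree at most $\bar q$;
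\item[(iii)] the numbers $\rho_j=n^{-1/2}\sup_x|R_j(x)|$ satisfy $\sum_j\rho_j\sqrt{j+\log(2q)}\le C\sqrt{n/d}\;U(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We identify a function of $(x,\theta)$ with the map $D\to\R^n$ obtained by evaluating it at the $\theta_i$, and we write $u=a\cdot x-t$. Let $h_0\le1$ be a power of two, to be chosen, and let $h_j=2^{-j}h_0$.

The \emph{cubes of level $j$} are the dyadic cubes of side $h_j$ that partition $D$. Two points of $\Theta$ belong to the same \emph{cell of level $j$} if they have the same signs of $a(1),\dots,a(d)$, counting zero as positive, the same values of $\lfloor d|a(l)|/h_j\rfloor$ for $l<d$, and thresholds $t$ in the same one of the $1/h_j$ dyadic intervals that partition $[0,1]$. Both families of partitions are nested. Within a cell, $a$ varies by at most $2h_j$ in $\ell^1$. So $u$ varies by at most $4h_j$ on the product of a cube and a cell.

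On such a product set $K_j=(4h_j)^k\pi_q(u/(4h_j))$ if $u$ takes both positive and negative values there, and $K_j=u_+^k$ otherwise. Then $K_j$ is a polynomial of degree at most $\bar q$ in $x$ on each cube, and likewise in $\theta$ on each cell. The same holds at level $j$ for $\Delta_j=K_j-K_{j-1}$, $j\ge1$. By Lemma~\ref{lem:poly},
\begin{equation}\label{eq:Delta}
|u_+^k-K_j|,\ |\Delta_j|\le C(h_j/q)^k(1+q|u|/h_j)^{-1}.
\end{equation}
In particular $u_+^k=K_0+\sum_{j\ge1}\Delta_j$. Let $A\ge4$ be a constant, depending on $k$, that will be fixed in Case II.

\medskip\noindent\textbf{Case I: $n\le A^d$.}
Take $h_0=1$ and $q'=\lfloor(q-6)/(3k+3)\rfloor$. Let $K=2^k\pi_{q'}(u/2)$ if $q'\ge1$, and $K=0$ otherwise. In both cases $|u_+^k-K|\le Cq^{-k}$. If $q'\ge1$, the values of $K$ span a space $V$ of dimension at most $\binom{d+q-6}{d}\le2^{-6}\binom{d+q}{d}\le n/64$; otherwise let $V=\{0\}$. Put $R_0=K_0-K$ and $R_j=\Delta_j$ for $j\ge1$. Then $\rho_j\le C2^{-jk}q^{-k}$, and (iii) follows because $n^{-2k/d}\ge A^{-2k}$.

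\medskip\noindent\textbf{Case II: $n>A^d$.}
Now $q=d$. Choose $h_0$ with $\frac12An^{-1/d}<h_0\le An^{-1/d}$, and for $j\ge1$ put
\[
N_j=2^{-j}h_0^{-d},\qquad L_j=10\cdot2^{j(d+1)/(d-1)},\qquad\gamma=\frac{d+3}{d-1}\le\frac43 .
\]
Since $8^d\le10^{d-1}$ for $d\ge13$, we have
\begin{equation}\label{eq:Lj}
\frac{8^d}{h_jN_j}\le(L_jh_j)^{d-1},\qquad L_j^2h_j=100\,h_02^{\gamma j}.
\end{equation}
Let $j_*$ be the first $j\ge1$ with $L_j^2h_j>c_0$. Let $\mu$ be the empirical probability measure of the $\theta_i$. Call a cell of level $j$ \emph{heavy} if its $\mu$-measure exceeds $1/N_j$. There are fewer than $N_j$ heavy cells. Let $\mu_j$ be the restriction of $\mu$ to the other cells. For $j<j_*$, call a cube of level $j$ \emph{bad} if it contains an $x$ with
\begin{equation}\label{eq:bad}
\int(1+d|u|/h_j)^{-2}\,d\mu_j(\theta)>C_1L_j^2h_j/\sqrt d .
\end{equation}
For $j\ge j_*$, no cube is called bad.

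We claim that, for a large universal $C_1$, there are fewer than $N_j$ bad cubes of level $j$. Suppose not. Choose a point satisfying \eqref{eq:bad} in each bad cube, and let $\nu$ be uniform on these points. Divide $\Theta$ into blocks according to the signs $\varsigma_1,\dots,\varsigma_d$ of the components of $a$ and the integers $n_l=\lfloor d|a(l)|\rfloor$, $l<d$. Since $\sum n_l\le d$, there are at most $2^d\binom{2d-1}{d-1}\le8^d$ blocks. Fix a block $B$, put $w_B=\max\{\mu_j(B),8^{-d}\}$, and define
\[
X(l)=d|a(l)|-n_l,\qquad Y(l)=\tfrac12\big(\varsigma_lx(l)-\varsigma_dx(d)\big),\qquad l<d .
\]
Using $|a(d)|=1-\sum_{l<d}|a(l)|$, we find on $B$ that
\[
\frac{du}{2}=X\cdot Y-\frac{dt}2+\Big(\sum_{l<d}n_lY(l)+\frac d2\varsigma_dx(d)\Big).
\]
The second term depends only on $\theta$, and the third only on $x$.

Let $Q$ be a grid cube of side $h_j$ in $\R^{d-1}$. The part of $B$ where $X\in Q$ consists of at most $1/h_j$ cells, so its measure under $\mu_j/w_B$ is at most $8^d/(h_jN_j)$. If $Y\in Q$ and $x(d)$ lies in a given interval of length $h_j$, then each $x(l)$ lies in an interval of length $3h_j$. So $\{Y\in Q\}$ meets at most $(2/h_j)5^{d-1}$ cubes of level $j$, and its $\nu$-measure is also at most $8^d/(h_jN_j)$. By \eqref{eq:Lj}, Lemma~\ref{lem:anti} applies with $p=d-1$. Summing its conclusion over $y\in h_j\mathbb Z$, with weights $(1+|y|/h_j)^{-2}$, gives
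\[
\int\!\!\int_B(1+d|u|/h_j)^{-2}\,d\mu_j\,d\nu\le Cw_BL_j^2h_j/\sqrt d .
\]
As $\sum_Bw_B\le2$, this contradicts \eqref{eq:bad} for large $C_1$. The claim follows.

Let $R_0=0$. For $j\ge1$, let $R_j=\Delta_j$ where the cube is not bad and the cell is not heavy, and $R_j=0$ elsewhere. Property (ii) holds since $h_0^{-d}\le n$. The polynomials of degree at most $\bar q$ in $d+1$ variables form a space of dimension at most $2^{d+1+\bar q}\le C^d$. Let $V$ be spanned by the following vectors: the coefficients of $K_0$ on each cube of level $0$; the polynomials in $\theta$ of degree at most $\bar q$, multiplied by the indicator of a heavy cell of any level; and the coefficients of $\Delta_j-R_j$ on each bad cube of level $j$, for every $j$. Then (i) holds, and
\[
\dim V\le C^d\Big((2/h_0)^d+2\sum_{j\ge1}N_j\Big)\le(C/A)^dn\le n/64
\]
once $A$ is large enough.

It remains to prove (iii). By \eqref{eq:Delta} and the definition of a bad cube,
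\[
\rho_j\le C(h_0/d)^kh_0^{1/2}d^{-1/4}\,2^{-j(k-2/3)}\quad(j<j_*),\qquad
\rho_j\le C(h_0/d)^k2^{-jk}\quad(j\ge j_*).
\]
Also $2^{-j_*}\le Ch_0^{1/\gamma}$ and $j_*\le C\log(2/h_0)$. The sum in (iii) is therefore at most
\[
C(h_0/d)^k\Big(h_0^{1/2}d^{-1/4}\sqrt{\log d}+h_0^{k/\gamma}\sqrt{\log(d/h_0)}\Big).
\]
If $h_0\ge d^{-2}$, then $h_0^{k/\gamma}=h_0^kh_0^{-4k/(d+3)}\le Ch_0^k$, so the last term in the parentheses is at most $Ch_0^k\sqrt{\log d}$. If $h_0<d^{-2}$, that term is at most $Ch_0^{5/8}\le Ch_0^{1/2}d^{-1/4}$, because $k/\gamma\ge3/4$. Since $h_0\le An^{-1/d}$, we obtain (iii).
\end{proof}

We use the partial coloring theorem of Lovett and Meka \cite[Theorem 4]{LM} in the following form. Let $v_l\in\R^n$ and $\lambda_l\ge0$ satisfy $\sum_le^{-\lambda_l^2/16}\le n/16$, and let $y^0\in[-1,1]^n$. Then some $y\in[-1,1]^n$ has at least $n/2$ components in $\{-1,1\}$ and satisfies $|(y-y^0)\cdot v_l|\le\lambda_l|v_l|$ for all $l$. Their statement has finitely many vectors and components arbitrarily close to $\pm1$. The present form, with countably many vectors, follows by compactness.

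\begin{lemma}\label{lem:color}
Let $d\ge13$, $n\ge64$, $\theta_1,\dots,\theta_n\in\Theta$ and $w,y^0\in[-1,1]^n$. There is $y\in[-1,1]^n$, with at least $n/2$ components in $\{-1,1\}$, such that
\[
\sum_i|w_i|(y_i-y_i^0)=0,\qquad\Big\|\sum_iw_i(y_i-y_i^0)\sigma_{\theta_i}\Big\|_\infty\le Cn\,U(n).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split}. Every cube contains $(4\bar q)^d$ interior points on which each polynomial $F$ of degree at most $\bar q$ attains at least half its supremum norm. For $[-1,1]^d$, take the points with components $\cos((l-\frac12)\pi/(4\bar q))$, $1\le l\le4\bar q$. Indeed, any vector of angles $\phi\in[0,\pi]^d$ is within $\pi/(8\bar q)$, in each component, of a vector $\phi'$ of these angles. The function $s\mapsto F(\cos(\phi'+s(\phi-\phi')))$ has exponential type at most $\pi/8$. By Bernstein's inequality its derivative is at most $(\pi/8)\|F\|_\infty$.

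Write $w\circ z$ for the componentwise product. Assign the threshold $0$ to $(|w_i|)_i$ and to $w\circ z$ for $z$ in a basis of $V$. These are at most $n/32$ vectors. For each $j$, take also the vectors $w\circ R_j(x)$, with $x$ ranging over the chosen points in the cubes of (ii). There are at most $n(2^{j+3}\bar q)^d$ of them. Assign them the threshold
\[
\lambda_j=4\sqrt{\log\big(2^{j+6}(2^{j+3}\bar q)^d\big)}\le C\sqrt{d\,(j+\log(2q))}.
\]
The hypothesis of the partial coloring theorem holds. By (i), the resulting $y$ has error at most $\sum_j2\lambda_j\sqrt n\,\rho_j$, and by (iii) this is at most $Cn\,U(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $v=1$. Since $\binom{d+q}{q}\ge2\binom{d+q-1}{q-1}$ for $q\le d$, we have $q_{2n}\le q_n+1$. Also $q^{-k}\sqrt{\log(2q)}$ decreases on the positive integers. Hence, for $n\le m$,
\begin{equation}\label{eq:regular}
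\Big(\frac nm\Big)^{1/2}\le\frac{nU(n)}{mU(m)}\le\Big(\frac nm\Big)^{1/2-2k/d}\Big(2+\log_2\frac mn\Big)^k\le C\Big(\frac nm\Big)^{1/20},
\end{equation}
where the last step uses $d\ge5k$. Taking $n=1$ shows that $1/m\le CU(m)$. Since $0\le\sigma_\theta\le1$ on $D$, the theorem is trivial for $m<128$. Assume $m\ge128$.

By uniform continuity, $f$ is within $U(m)$ of a finite convex combination $\sum_{i\le n}p_ib_i\sigma_{\theta_i}$, with $b_i=\pm1$ and $\theta_i$ in the support of $P$. Suppose $n>m$. The $\lceil n/2\rceil$ smallest weights are at most $2/n$. Apply Lemma~\ref{lem:color} to these terms with $w_i=np_ib_i/2$ and $y^0=0$. After replacing $y$ by $-y$ if necessary, at least $n/8$ components equal $-1$. Replace these $p_i$ by $p_i(1+y_i)$. The result is a convex combination of at most $7n/8$ terms. By \eqref{eq:regular}, it differs from the old one by at most $CU(n)\le C\sqrt{m/n}\,U(m)$. Repeat until at most $m$ terms remain. The errors add up to at most $CU(m)$.

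To equalize the weights, write $mp_i=\lfloor mp_i\rfloor+(1+y_i^0)/2$. While the number $n$ of components with $|y_i^0|<1$ is at least $64$, apply Lemma~\ref{lem:color} to these components with $w_i=b_i$, and replace $y^0$ by $y$. Each step preserves $\sum p_i=1$, at least halves $n$, and changes the function by at most $CnU(n)/m\le C(n/m)^{1/20}U(m)$. These errors also add up to at most $CU(m)$. At the end, fewer than $64$ of the numbers $mp_i$ are not integers. Round them while preserving their sum, at a cost of at most $64/m\le CU(m)$. Listing the $i$-th term $mp_i$ times gives $f_m$.

Finally, \eqref{eq:allm} and \eqref{eq:sharp} follow from $m^{-2k/d}=m^{-(2k+1)/(2d)}m^{-(2k-1)/(2d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
The required representation is that of \cite{KB} when $k=1,2$, and their argument works for all $k$. For $|z|\le1$, the remainder in the Taylor expansion of degree $k$ of a smooth function $g$ at $0$ is
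\[
\frac1{k!}\int_0^1\Big[g^{(k+1)}(t)(z-t)_+^k+(-1)^{k+1}g^{(k+1)}(-t)(-z-t)_+^k\Big]dt .
\]
Take $g(z)=\cos(\|\omega\|_1z+\arg\mathcal F(f)(\omega))$ and $z=\omega\cdot x/\|\omega\|_1$, and integrate against $|\mathcal F(f)(\omega)|\,d\omega$. This expresses the Taylor remainder of $f$ as the integral of $\sigma_\theta$ against a signed measure of total variation at most $2v_{f,k+1}/k!$. Such an integral has the form \eqref{eq:rep}.
\end{proof}

\subsection{Lower bounds}

Let $\mathcal K$ be the class of functions \eqref{eq:rep} with $v=1$. Let $\mathcal C_m$ be the class of combinations \eqref{eq:net} with $(a_i,t_i)\in\Theta$ and $\sum_i|b_i|\le d$. It contains the approximants that Theorem~\ref{thm:main} provides for $\mathcal K$, and it allows $d$ times their total weight. By homogeneity, admitting $\|a_i\|_1<1$ would give the same functions on $D$.

\begin{theorem}\label{thm:lower}
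There is $d_0$, depending only on $k$, such that for $d\ge d_0$ and $m\ge2^d$,
\[
\sup_{f\in\mathcal K}\ \inf_{g\in\mathcal C_m}\|f-g\|_\infty\ge c\,d^{1/4-k}\sqrt{\log d}\;m^{-1/2-(2k+1)/(2d)}.
\]
\end{theorem}

Together with \eqref{eq:sharp}, this determines the error up to constants for large $d$ and all $m\ge d^{d/(4k-2)}$. For $2^d\le m<d^{d/(4k-2)}$, our two bounds differ by a factor of order $d^{1/4}m^{-(2k-1)/(2d)}$, and we do not know how to close this gap. We make no claim of optimality for $m<2^d$, or for the smaller class in Theorem~\ref{thm:spectral}.

The target will be a signed average of many more than $m$ random ridge functions. Given an approximant, we build a test function of bounded $L^1$ norm that responds to many terms of the target and hardly at all to any term of the approximant.

Auxiliary symbols are defined afresh in this subsection. Let $A$ and $K$ be large integers and $c_2$ a small positive number, all depending only on $k$. We assume that $d$ is large in terms of them. The constants $C,c$ will not depend on these three choices. Set
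\begin{gather*}
N=Km,\qquad\kappa=AN^{1/d},\qquad R=\kappa\sqrt d,\qquad\tau^2=c_2\,d\log d,\\
\delta=\frac{\tau}{\sqrt{NR}},\qquad\varepsilon=d^{-k-3},\qquad r=k+5 .
\end{gather*}

\medskip\noindent\emph{A reference measure.}
Let $\chi$ be the law of a vector with independent components, each the average of $2r$ independent uniform variables on $[-\frac12,\frac12]$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\chi$ for the inner product and norm of $L^2(\chi)$. The density of $\chi$ is at most $(2r)^d$. Since $(\sin y/y)^2\le(1+y^2/3)^{-1}$, its characteristic function satisfies
\begin{equation}\label{eq:chi}
0\le\widehat\chi(\omega)\le(1+c|\omega|^2)^{-r}.
\end{equation}
For a unit vector $w$, it follows that the density $p_w$ of $w\cdot x$ under $\chi$ has $p_w\le C$ and $|p_w'|\le C$, and is largest at $0$. Its variance is at most $1/4$, so $p_w(0)\ge c$. Fix $c_1\in(0,\frac12]$, depending only on $k$, such that $p_w\ge c$ on $[-2c_1,2c_1]$. For $\vartheta=(w,b)\in\mathbb S^{d-1}\times\R$, put $\ell_\vartheta(x)=Rw\cdot x-b$. For every integrable $F$,
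\begin{equation}\label{eq:slab}
\int|F(\ell_\vartheta)|\,d\chi\le\frac CR\int_\R|F| .
\end{equation}

\medskip\noindent\emph{A filter.}
Let $G$ be convolution with the Gaussian law on $\R^d$ of covariance $R^{-2}\mathrm{Id}$, and let $T=G(1-G)^{k+1}$. With the convention $\widehat\psi(\xi)=\int e^{-\ii\xi z}\psi(z)\,dz$, define a real Schwartz function $\psi$ by
\[
\widehat\psi(\xi)=k!\,(\ii\xi)^{-k-1}e^{-\xi^2/2}\big(1-e^{-\xi^2/2}\big)^{k+1},
\]
and let $\Psi_\vartheta=\psi(\ell_\vartheta)$. The Fourier transform of $z_+^k$ is $k!(\ii\xi+0)^{-k-1}$, and the multiplier of $T$ vanishes to order $2k+2$ at the origin. Hence
\begin{equation}\label{eq:T}
T\sigma_{(a,t)}=(|a|/R)^k\,\Psi_\vartheta,\qquad\vartheta=(a/|a|,\,Rt/|a|).
\end{equation}
Here $d^{-1/2}\le|a|\le1$, so $\vartheta$ lies in $\Omega=\mathbb S^{d-1}\times[-R\sqrt d,R\sqrt d]$. The function $\psi$ is entire, $\psi(-z)=(-1)^{k+1}\psi(z)$, and $\int|\psi^{(n)}|^2\le C\,n!$ for all $n\ge0$.

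\medskip\noindent\emph{Random ridge functions.}
Let $\widehat\varphi$ be $\widehat\psi$ times a fixed nonzero, smooth, even, nonnegative function supported in $1\le|\xi|\le2$. For $i\le N$, take independent $\omega_i\sim N(0,\kappa^2\mathrm{Id})$ and $\beta_i\sim N(0,R^2)$, and put
\[
\Phi_i(x)=\varphi(\omega_i\cdot x-\beta_i),\qquad\varsigma_i=|\omega_i|/R,\qquad\vartheta_i=(w_i,b_i)=(\omega_i/|\omega_i|,\,\beta_i/\varsigma_i).
\]
Thus $\Phi_i=\varphi(\varsigma_i\ell_{\vartheta_i})$. We call $(\omega_i,\beta_i)_{i\le N}$ the \emph{sample}. An index $i$ is \emph{regular} if $\frac12\le\varsigma_i\le2$. In that case $\|\Phi_i\|_\chi\le CR^{-1/2}$, by \eqref{eq:slab}. A regular index is \emph{near} $\vartheta$ if $|\langle\Phi_i,\Psi_\vartheta\rangle|>\varepsilon/R$.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] For $x,x'\in[-\frac12,\frac12]^d$, we have $|\E\,\Phi_i(x)\Phi_i(x')|\le CR^{-1}e^{-\kappa^2|x-x'|^2/4}$.
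\item[(b)] If $i$ is near $(w,b)$, then for one choice of sign, $R|w\mp w_i|\le\sqrt d$ and $|b\mp b_i|\le d$.
\item[(c)] If $i$ is regular and $|\beta_i|\le c_1R$, then $\langle\Phi_i,\Psi_{\vartheta_i}\rangle\ge c/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Fourier inversion, the left side is at most
\[
C\iint_{1\le|\xi|,|\xi'|\le2}\exp\Big(-\tfrac12\kappa^2|\xi x-\xi'x'|^2-\tfrac12R^2(\xi-\xi')^2\Big)d\xi\,d\xi' .
\]
Since $|\xi|\ge1$ and $|x'|\le\sqrt d/2$, we have $\kappa^2|x-x'|^2\le2\kappa^2|\xi x-\xi'x'|^2+\frac12R^2(\xi-\xi')^2$. So the integrand is at most $\exp(-\frac14\kappa^2|x-x'|^2-\frac38R^2(\xi-\xi')^2)$, which gives (a).

(b) Write $\vartheta=(w,b)$, and let $\alpha$ be the angle between $w$ and $w_i$. By Fourier inversion and \eqref{eq:chi},
\[
|\langle\Phi_i,\Psi_\vartheta\rangle|\le C\int_{1/2\le|\xi'|\le4}\int_\R\widehat\chi\big(R(\xi w+\xi'w_i)\big)\,d\xi\,d\xi'\le\frac CR(1+cR^2\sin^2\alpha)^{1-r}.
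\]
If $R|w\mp w_i|>\sqrt d$ for both signs, then $R^2\sin^2\alpha\ge d/2$, and the right side is at most $Cd^{1-r}/R\le\varepsilon/R$. So $R|w\mp w_i|\le\sqrt d$ for one sign. Suppose $|b\mp b_i|>d$ for that sign. Then $|\ell_\vartheta\mp\ell_{\vartheta_i}|\ge d/2$ on the support of $\chi$, so at each point one of $|\ell_\vartheta|,|\ell_{\vartheta_i}|$ is at least $d/4$. Hence $|\Phi_i\Psi_\vartheta|\le Cd^{-r}(|\Phi_i|+|\Psi_\vartheta|)$ there. By \eqref{eq:slab}, $i$ is not near $\vartheta$, a contradiction.

(c) We have
\[
\langle\Phi_i,\Psi_{\vartheta_i}\rangle=\frac1R\int\varphi(\varsigma_iz)\psi(z)\,p_{w_i}\Big(\frac{z+b_i}R\Big)dz
=\frac{p_{w_i}(b_i/R)}R\int\varphi(\varsigma_iz)\psi(z)\,dz+O(R^{-2}).
\]
The argument of $\widehat\psi$ is constant on each half-line. By Plancherel's theorem, the last integral is therefore positive, and by continuity it is at least $c$ for $\varsigma_i\in[\frac12,2]$. Since $|b_i/R|\le2c_1$ and $R\ge\sqrt d$, (c) follows.
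\end{proof}

For $n\ge1$, the integral of $e^{-n\kappa^2|x-x'|^2/4}$ against $d\chi(x')$ is at most $(2r)^d(4\pi/(n\kappa^2))^{d/2}$. If $A$ is large, Schur's test therefore gives
\begin{equation}\label{eq:schur}
\iint|h(x)h(x')|\,e^{-n\kappa^2|x-x'|^2/4}\,d\chi(x)\,d\chi(x')\le\frac{e^{-d}n^{-d/2}}N\,\|h\|_\chi^2 .
\end{equation}
We will also use Bernstein's inequality for sums in the following form. If independent centered variables are bounded by $B$ and have total variance at most $B^2$, then their sum has $L^p$ norm at most $CpB$ for all $p\ge1$.

\medskip\noindent\emph{Test functions.}
Let $\gamma_1,\dots,\gamma_N$ be independent standard Gaussian variables, independent of the sample, and let $s\in\{-1,1\}^N$ be their vector of signs. Put
\[
Z(x)=R\delta\sum_i\gamma_i\Phi_i(x),\qquad\rho(x,x')=\frac RN\sum_i\Phi_i(x)\Phi_i(x').
\]
Given the sample, $Z$ is a Gaussian field with covariance $\tau^2\rho$. Define
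\[
W_s(x)=\E\big[\sinh(Z(x))\,e^{-\tau^2\rho(x,x)/2}\ \big|\ s,\ \text{sample}\big].
\]
Since $|\sinh|\le\cosh$,
\begin{equation}\label{eq:L1}
\E\int|W_s|\,d\chi\le1 .
\end{equation}
The next lemma shows that $W_s$, tested against a fixed function, is very close to its part linear in $s$. Let $p_0=40(k+8)$ and $\lambda=\sqrt{2/\pi}\,R\delta$.

\begin{lemma}\label{lem:noise}
If $c_2$ is small enough, then for every nonrandom $h\in L^2(\chi)$,
\[
\langle W_s,h\rangle=\lambda\sum_is_i\langle\Phi_i,h\rangle+X_1(h)+X_2(h),
\]
where, with norms taken over both $s$ and the sample,
\[
\|X_1(h)\|_{L^d}\le e^{-d/20}N^{-1/2}\|h\|_\chi,\qquad\|X_2(h)\|_{L^{p_0}}\le d^{-d/10}N^{-1/2}\|h\|_\chi .
\]
\end{lemma}

\begin{proof}
We use three standard facts about Wick powers \cite[Chapters 3 and 5]{Janson}, conditionally on the sample. First,
\[
\sinh(Z(x))\,e^{-\tau^2\rho(x,x)/2}=\sum_{n\text{ odd}}\frac{{:}Z(x)^n{:}}{n!}.
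\]
Second, ${:}Z(x)^n{:}$ and ${:}Z(x')^n{:}$ have covariance $n!\,\tau^{2n}\rho(x,x')^n$. Third, for $p\ge2$, the $L^p$ norm on the $n$-th Gaussian chaos is at most $p^{n/2}$ times the $L^2$ norm.

Let $\zeta_n=\langle{:}Z^n{:},h\rangle/n!$. The conditional expectation of $\zeta_1$, given $s$ and the sample, is the linear term in the statement. Let $X_1$ and $X_2$ be the conditional expectations of the sums of $\zeta_n$ over odd $n$ with $3\le n\le\sqrt d$ and with $n>\sqrt d$, respectively. Conditional expectation does not increase $L^p$ norms, so it suffices to estimate the $\zeta_n$.

Let $2\le p\le d$. The facts above and Minkowski's inequality give
\[
\|\zeta_n\|_{L^p}^2\le\frac{(p\tau^2)^n}{n!}\iint|h(x)h(x')|\;\|\rho(x,x')\|_{L^{pn/2}}^n\,d\chi(x)\,d\chi(x').
\]
The summands of $\rho(x,x')$ are independent and bounded by $CR/N\le C\sqrt{R/N}$. By Lemma~\ref{lem:geometry}(a) with $x'=x$, their total variance is at most $CR/N$. Using that lemma also for the mean, we get
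\[
\|\rho(x,x')\|_{L^{pn/2}}\le Ce^{-\kappa^2|x-x'|^2/4}+Cpn\sqrt{R/N}.
\]
Because $N\ge2^d$ and $d$ is large, $Cp^2\tau^2\sqrt{R/N}\le N^{-2/5}$. With \eqref{eq:schur} and $n^n\le e^nn!$, this yields
\begin{equation}\label{eq:chaos}
\sqrt N\,\|\zeta_n\|_{L^p}\le\bigg[\Big(\frac{(Cp\tau^2)^n}{n!}\Big)^{1/2}e^{-d/2}n^{-d/4}+N^{1/2-n/5}\bigg]\|h\|_\chi .
\end{equation}
For $p=d$, the sum of the brackets over $3\le n\le\sqrt d$ is at most
\[
e^{C\sqrt d\log d-d/2}+2N^{-1/10}\le e^{-d/20}.
\]
For $p=p_0$, use $\sum_n(y^n/n!)^{1/2}\le2e^y$, which follows from the Cauchy--Schwarz inequality. The sum of the brackets over $n>\sqrt d$ is then at most
\[
2e^{Cp_0\tau^2}d^{-d/8}+2N^{1/2-\sqrt d/5}.
\]
This is at most $d^{-d/10}$ if $Cp_0c_2\le1/50$.
\end{proof}

The factor $n^{-d/4}$ in \eqref{eq:chaos} is what permits $\tau^2$ of order $d\log d$. It is the source of the logarithm in Theorem~\ref{thm:lower}.

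Lemma~\ref{lem:noise} concerns one $h$ at a time, while an approximant may choose its terms freely. To obtain uniformity without losing a power of $\log m$, we pass to differences $W_s-W_{s'}$. Call a regular index $i$ \emph{crowded} if, for some other regular index $j$ and one choice of sign, $R|w_i\mp w_j|\le2\sqrt d$ and $|b_i\mp b_j|\le2d$. Let $E$ be the set of indices that are irregular or crowded, and let $I=\{i\notin E:|\beta_i|\le c_1R\}$. By Lemma~\ref{lem:geometry}(b), at most one index outside $E$ is near any given $\vartheta$.

\begin{lemma}\label{lem:test}
There is a sample with $|E|\le m$ and $|I|\ge cN$ for which the following holds. There are a set $\mathcal S\subset\{-1,1\}^N$ with $|\mathcal S|\ge2^{N-1}e^{-20N/d}$ and, for each $\vartheta\in\Omega$, a set $J(\vartheta)$ of at most one index, such that whenever $s,s'\in\mathcal S$ agree on $E$, the function $W=W_s-W_{s'}$ satisfies:
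\begin{enumerate}
\item[(a)] $\int|W|\,d\chi\le80$;
\item[(b)] $|\langle W,\Psi_\vartheta\rangle|\le2d^2\varepsilon\delta$ for every $\vartheta\in\Omega$ such that $s$ and $s'$ agree on $J(\vartheta)$;
\item[(c)] $s_i\langle W,\Psi_{\vartheta_i}\rangle\ge c\delta\,\indc\{s_i\ne s_i'\}-2d^2\varepsilon\delta$ for every $i\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction to countably many functions.}
Put $\varepsilon_1=\varepsilon/(4d^3)$. For $y\le1$, the sphere has a $y$-net of at most $2d(3/y)^{d-1}$ points. So there is a nonrandom $\mathcal N\subset\Omega$ with
\[
|\mathcal N|\le2d^{3/2}(3R/\varepsilon_1)^d\le d^{(k+7)d}N
\]
such that each $\vartheta=(w,b)\in\Omega$ can be assigned a point $\vartheta^*=(w^*,b^*)\in\mathcal N$ with $R|w-w^*|\le\varepsilon_1$ and $|b-b^*|\le\varepsilon_1$. Set $x(d+1)=-1$. For $o\in\mathcal N$, $n\ge0$ and a word $\bj\in\{1,\dots,d+1\}^n$, define
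\[
h_{o,\bj}(x)=\frac{x(j_1)\cdots x(j_n)}{n!}\,\psi^{(n)}(\ell_o(x)).
\]
By \eqref{eq:slab}, $\|h_{o,\bj}\|_\chi\le CR^{-1/2}$. The empty word gives $\Psi_o$. The Taylor series of $\psi$ gives an expansion, uniformly convergent on the support of $\chi$,
\begin{equation}\label{eq:taylor}
\Psi_\vartheta=\Psi_{\vartheta^*}+\sum_{n\ge1}\ \sum_{\bj\in\{1,\dots,d+1\}^n}\alpha_\bj\,h_{\vartheta^*,\bj},\qquad|\alpha_\bj|\le\varepsilon_1^n .
\end{equation}

\emph{Entropy of the unwanted terms.}
For $h=h_{o,\bj}$, let $X_3=\lambda\sum s_i\langle\Phi_i,h\rangle$. The sum is over all regular $i$ if $n\ge1$, and over the regular $i$ that are not near $o$ if $n=0$. Put
\[
X_{o,\bj}=X_1(h)+X_2(h)+X_3,\qquad\Delta_0=d^2\varepsilon\delta,\qquad\Delta_n=d^{2n+2}\delta\quad(n\ge1),
\]
and let $Y_{o,\bj}$ be the integer nearest to $X_{o,\bj}/\Delta_n$, with a fixed rule for ties.

Whether $i$ occurs in $X_3$ depends only on $(\omega_i,\beta_i)$, so $X_3$ is a sum of independent centered terms. They are bounded by $\varepsilon\delta$ if $n=0$, and by $C\delta$ if $n\ge1$. By Lemma~\ref{lem:geometry}(a) and \eqref{eq:schur}, their total variance is at most $Ce^{-d}\delta^2\le\varepsilon^2\delta^2$. Apply Bernstein's inequality with $p_1=d^{3/2}$, and Lemma~\ref{lem:noise} with $N^{-1/2}\|h\|_\chi\le C\delta$. We obtain
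\[
\Big\|\frac{6X_1}{\Delta_n}\Big\|_{L^d}\le e^{-d/30}d^{-2n},\qquad
\Big\|\frac{6X_2}{\Delta_n}\Big\|_{L^{p_0}}\le d^{-d/20}d^{-2n},\qquad
\Big\|\frac{6X_3}{\Delta_n}\Big\|_{L^{p_1}}\le d^{-1/4}d^{-2n}.
\]
The integer $|Y_{o,\bj}|$ is at most $\max_l|6X_l/\Delta_n|$. Hence it is at most
\[
|6X_1/\Delta_n|^d+|6X_2/\Delta_n|^{p_0}+|6X_3/\Delta_n|^{p_1},
\]
and $\E|Y_{o,\bj}|\le3d^{-p_0d/20}d^{-4n}$.

The Shannon entropy, in nats, of an integer variable $Y$ satisfies
\[
H(Y)\le y\,\E|Y|+\log\sum_{l\in\mathbb Z}e^{-y|l|}\le y\,\E|Y|+2/y
\]
for all $y>0$. So $H(Y)\le3(\E|Y|)^{1/2}$, and
\[
\sum_{o,\bj}H(Y_{o,\bj})\le C|\mathcal N|\,d^{-(k+8)d}\sum_{n\ge0}(d+1)^nd^{-2n}\le N/d .
\]
For a fixed sample, the family $\mathbf Y=(Y_{o,\bj})$ is a function of the uniform sign vector $s$. Entropy is subadditive and does not increase under conditioning. So the entropy of this function, averaged over samples, is at most $N/d$.

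\emph{Choice of the sample and of $\mathcal S$.}
An index is irregular with probability at most $2e^{-cd}$. A spherical cap of radius $2\sqrt d/R=2/\kappa$ has normalized measure at most $(C/\kappa)^{d-1}$. Given $\omega_j$ with $\varsigma_j\le2$, the density of $b_j$ is at most $C/R$. Thus an index is crowded with probability at most $N(C/\kappa)^{d-1}Cd/R\le(C/A)^d\le e^{-d}$. It follows that $\E|E|\le m/10$ for large $d$.

The events $|\beta_i|\le c_1R$ are independent and have a fixed positive probability. By the law of large numbers, Markov's inequality and \eqref{eq:L1}, for $K$ large there is a sample with
\[
|E|\le m,\qquad|I|\ge cN,\qquad H(\mathbf Y)\le10N/d,\qquad\E_s\int|W_s|\,d\chi\le10 .
\]
Fix it. The level sets of $\mathbf Y$ of probability at least $e^{-20N/d}$ contain at least half of all sign vectors. At most a quarter of all sign vectors have $\int|W_s|\,d\chi>40$. So in one of these level sets, at least half of the members have $\int|W_s|\,d\chi\le40$. Let $\mathcal S$ consist of those members. This proves (a).

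\emph{Proof of (b) and (c).}
Let $J(\vartheta)$ be the set of indices outside $E$ that are near $\vartheta^*$. For $s,s'\in\mathcal S$, the two values of each $X_{o,\bj}$ differ by at most $\Delta_n$. If $s$ and $s'$ agree on $E$, then \eqref{eq:taylor} and Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:local}
\Big|\langle W,\Psi_\vartheta\rangle-\lambda\sum_{i\in J(\vartheta)}(s_i-s_i')\langle\Phi_i,\Psi_{\vartheta^*}\rangle\Big|
\le\Delta_0+\sum_{n\ge1}(d+1)^n\varepsilon_1^n\Delta_n\le2d^2\varepsilon\delta .
\end{equation}
This proves (b). If $i\in I$, then $|b_i|\le R$, so $\vartheta_i\in\Omega$. By \eqref{eq:taylor}, $\|\Psi_{\vartheta_i}-\Psi_{\vartheta_i^*}\|_\chi\le C\varepsilon R^{-1/2}$. Lemma~\ref{lem:geometry}(c) then gives $\langle\Phi_i,\Psi_{\vartheta_i^*}\rangle\ge c/R$. Hence $J(\vartheta_i)=\{i\}$, and (c) follows from \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
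Take the sample and the set $\mathcal S$ from Lemma~\ref{lem:test}. We first find $s\in\mathcal S$ with the following property: for every set $J$ of $2m$ indices, some $s'\in\mathcal S$ agrees with $s$ on $J$ and differs from it in at least $|I|/4$ components in $I$.

If $s$ fails for $J$, then every member of $\mathcal S$ with the same restriction to $J$ differs from $s$ in fewer than $|I|/4$ components in $I$. By Hoeffding's inequality, there are at most $2^Ne^{-|I|/8}$ such vectors. So the number of $s$ that fail for some $J$ is at most
\[
\binom N{2m}2^{2m}\,2^Ne^{-|I|/8}\le(eK)^{2N/K}2^Ne^{-cN}.
\]
This is less than $|\mathcal S|$ when $K$ and $d$ are large. Fix an $s$ with the property.

For $i\in I$, let $a_i=\pm w_i/\|w_i\|_1$, with the sign of $b_i$, and let $t_i=|b_i|/(R\|w_i\|_1)\le1$. By \eqref{eq:T} and the parity of $\psi$, one of the two functions $g_i=\pm\sigma_{(a_i,t_i)}$ satisfies $Tg_i=(|a_i|/R)^k\Psi_{\vartheta_i}$. Define
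\[
f=\frac1{|I|}\sum_{i\in I}s_ig_i\in\mathcal K .
\]

Now let $g\in\mathcal C_m$. By \eqref{eq:T}, its terms correspond to $m$ points $\vartheta\in\Omega$. Choose a set $J$ of $2m$ indices containing $E$ and the sets $J(\vartheta)$ for these points. Take the corresponding $s'$, and put $W=W_s-W_{s'}$. Parts (b) and (c) of Lemma~\ref{lem:test} give
\[
|\langle W,Tg\rangle|\le2d^3\varepsilon R^{-k}\delta,\qquad
\langle W,Tf\rangle\ge\big(cd^{-k/2}-2d^2\varepsilon\big)R^{-k}\delta .
\]
Since $d^3\varepsilon=d^{-k}$, part (a) yields a point $x\in[-\frac12,\frac12]^d$ with
\begin{equation}\label{eq:final}
|T(f-g)(x)|\ge cd^{-k/2}R^{-k}\delta
=c\sqrt{c_2}\,A^{-k-1/2}\,d^{1/4-k}\sqrt{\log d}\;N^{-1/2-(2k+1)/(2d)}.
\end{equation}

It remains to remove $T$. It is a combination of $G,\dots,G^{k+2}$ whose coefficients have absolute sum $2^{k+1}$. Each of the corresponding Gaussian laws, centered at $x$, gives mass at most $2de^{-cR^2}$ to the complement of $D$. Also $|f(y)-g(y)|\le(d+1)\max_l|y(l)|^k$ for all $y\in\R^d$. By the Cauchy--Schwarz inequality,
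\[
|T(f-g)(x)|\le2^{k+1}\|f-g\|_\infty+d^Ce^{-cR^2}.
\]
We have $R^2=A^2dN^{2/d}\ge2A^2\log N$ and $N\ge2^d$. For large $A$ the last term is thus at most $N^{-2}$, while the right side of \eqref{eq:final} is at least $N^{-1}$ for large $d$. Since $N=Km$, and $A$, $K$, $c_2$ depend only on $k$, the theorem follows.
\end{proof}

\section{$L^\infty$ approximation with $\ell^0$ and $\ell^1$ controls}\label{sec:sparse}

For $k\in\{1,2\}$, Klusowski and Barron \cite[Theorem 5]{KB} obtained the $L^2$ error $v(m^{-1}+m_0^{-k})^{1/2}$ with $m_0$-sparse inner parameters. Theorem~\ref{thm:main} selects its terms from the support of the mixing measure, so it can be combined with their sampling of the inner parameters. This replaces $m^{-1/2}$ by $CU(m)$ and gives a bound in $L^\infty$.

\begin{theorem}\label{thm:sparse}
Let $k\in\{1,2\}$ and $d\ge13$, and let $f$ have the form \eqref{eq:rep}. For all integers $m,m_0\ge1$ there is $f_{m,m_0}=\frac vm\sum_{i=1}^mb_i\sigma_{(a_i,t_i)}$, with $b_i\in\{-1,1\}$, $(a_i,t_i)\in\Theta$ and $\|a_i\|_0\le m_0$, such that
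\[
\|f-f_{m,m_0}\|_\infty\le v\big(CU(m)+m_0^{-k/2}\big).
\]
\end{theorem}

\begin{proof}
The first step is that of \cite{KB}. Given $a$, let $\widetilde a$ be the average of $m_0$ independent vectors, each equal to $\operatorname{sgn}(a(l))$ times the $l$-th basis vector with probability $|a(l)|$. Then $\|\widetilde a\|_1=1$ and $\|\widetilde a\|_0\le m_0$. For $x\in D$, the variable $\widetilde a\cdot x$ has mean $a\cdot x$ and variance at most $1/m_0$. The function $z_+$ is $1$-Lipschitz, and the derivative of $z_+^2$ is $2$-Lipschitz. Hence
\[
|\E\,\sigma_{(\widetilde a,t)}(x)-\sigma_{(a,t)}(x)|\le m_0^{-k/2},\qquad x\in D .
\]
So $\widetilde f=v\int\eta(a,t)\,\E\,\sigma_{(\widetilde a,t)}\,dP(a,t)$ is within $vm_0^{-k/2}$ of $f$ in $L^\infty$. Moreover, $\widetilde f$ is $v$ times a uniform limit of convex combinations of functions $\pm\sigma_{(a,t)}$ with $\|a\|_0\le m_0$. The proof of Theorem~\ref{thm:main} starts from such a combination and changes only its weights. Applied to $\widetilde f$, it gives $f_{m,m_0}$.
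\end{proof}

\end{document}
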